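# Cuts from Proofs by Counting: An Elementary Proof of Soundness and Completeness

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof that the Cuts-from-Proofs algorithm of Dillig, Dillig and Aiken decides systems of linear inequalities over the integers. As in their paper, an exact linear programming solver is assumed, and an unbounded system is first given bounds on its variables. The original proof justifies these bounds by citing the small-solution theorem of integer programming. We obtain them from a single application of the pigeonhole principle, in an elementary form of an argument of Celaya, Kuhlmann, Paat and Weismantel. One induction then gives termination, soundness and completeness together.

## 1 Introduction

Let $A$ be an $m\times n$ integer matrix and let $b\in\mathbb Z^m$. The problem considered here is to find an integer point in
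$$P=\{x\in\mathbb R^n : Ax\le b\},$$
or to report that there is none. The Cuts-from-Proofs algorithm [1] solves the problem over the reals and inspects the constraints that are tight at the solution. When these imply an equation with no integer solutions, the algorithm can branch around that equation instead of a variable. The main theoretical result of [1] is that this procedure is sound and complete.

The argument in [1, Section 3.3] has two parts. First, the variables are given bounds that preserve satisfiability. Second, the planes added by the algorithm have finitely many directions and parallel planes are well separated, so only finitely many of them can cross a bounded polyhedron.

Most of the mathematics lies in the first part, for which [1] refers to textbooks. The usual proof decomposes $P$ into a polytope and a cone, estimates the generators by determinants, and applies Carathéodory's theorem [2, 3]. Other proofs use Farkas' lemma [4], the Steinitz lemma [5], or Minkowski's convex body theorem [6].

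Our proof needs none of these tools. To see the idea, consider the unbounded system
$$1\le 2x_1-3x_2\le 2,$$
with the real solution $v=(\tfrac12,0)$ and the distant integer solution $z=(301,200)$. Every point of the segment from $z$ to $v$ is feasible. Walking along it, we soon reach $(298,\,198+\tfrac{2}{601})$, which is almost integral. Rounding this point changes $2x_1-3x_2$ by less than $1$. An integer point cannot violate an integer constraint by less than $1$, so $(298,198)$ is again a solution, and it is closer to $v$. The pigeonhole principle shows that every sufficiently long segment allows such a step. Hence the integer solution nearest to $v$ cannot be far away.

This paper contains the following:

- A complete proof of the main theorem of [1], including the reduction to bounded systems (Section 3). It covers every permitted value of the algorithm's parameter and every choice the algorithm leaves open.
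- For systems with our bounds added, a bound on the size of the search tree that does not depend on $b$ or on the number of inequalities (Section 4.2). The main proof does not use it.

The rounding observation comes from [6, Lemma 2], and the pigeonhole step is Dirichlet's. The fact that only finitely many branching directions occur comes from [1]. Our contribution is to combine these into a proof that needs no structure theory of polyhedra, no determinant estimates and no volumes.

## 2 Technical Background

### 2.1 Polyhedra and Slabs

We write $\|\cdot\|$ for the maximum norm and measure all distances in it. We assume $A\neq0$, since otherwise the system only says $0\le b$. Let
$$q=n\cdot\max_{i,j}|A_{ij}|.$$
Then $q$ is a positive integer, and each row $A_i$ satisfies $|A_ix|\le q\|x\|$ for all $x\in\mathbb R^n$. The algorithm has a parameter $\alpha\ge q$, which is fixed at the start and does not change when constraints are added.

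**Definition 1 (Slab)** For a nonzero integer row vector $\pi$ and an integer $k$, the *slab* $S(\pi,k)$ is the set $\{x : k<\pi x<k+1\}$. Its *sides* are the half-spaces $\pi x\le k$ and $\pi x\ge k+1$. The slab is *admissible* if $\|\pi\|\le\alpha$.

Every integer point lies in one of the two sides of any slab.

### 2.2 Proofs of Unsatisfiability

**Definition 2 (Proof of Unsatisfiability [1])** A *proof of unsatisfiability* for a system $A'x=b'$ is an equation $ax=c$, with $a$ and $c$ integral, that holds at every real solution of the system and at no integer point.

Our argument uses only this definition. To specify the algorithm fully, we recall how it finds such equations. After discarding redundant rows, it computes a unimodular $U$ with $A'U=[H\mid 0]$, where $H$ is in Hermite normal form. In the convention of [1], this means that $H$ is lower triangular, $h_{ii}>0$, and $-h_{ii}<h_{ij}\le0$ for $j<i$.

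The system is then equivalent to $H^{-1}A'x=H^{-1}b'$, whose coefficient matrix $[I\mid0]\,U^{-1}$ is integral. Any row with a fractional right-hand side becomes a proof of unsatisfiability when its denominator is cleared. If there is no such row, no proof is reported.

## 3 The Cuts-from-Proofs Algorithm

As in [1], we assume an exact procedure `lp_solve` that reports that a polyhedron is empty or returns a rational point of it. The point is a vertex whenever the polyhedron has one, although our proof uses only its feasibility.

### 3.1 Algorithm

The algorithm is recursive. It starts with $Q=P$ and treats a subproblem $Q$ as follows.

1. Call `lp_solve` on $Q$. If $Q$ is empty, answer *unsatisfiable*. If the point $v$ obtained is integral, answer $v$.
2. Collect the constraints of $Q$ that are tight at $v$ into a system of equations $A'x=b'$.
3. Look for a proof of unsatisfiability $ax=c$ of this system. If one is found, let $g=\gcd(a_1,\dots,a_n)$.
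4. Form two subproblems, each by adding one inequality to $Q$.

   **Case 1.** If no proof was found, or if $\|a\|>\alpha g$, choose $i$ with $v_i\notin\mathbb Z$. The two inequalities are $x_i\le\lfloor v_i\rfloor$ and $x_i\ge\lceil v_i\rceil$.

   **Case 2.** Otherwise, the two inequalities are $(a/g)x\le\lfloor c/g\rfloor$ and $(a/g)x\ge\lceil c/g\rceil$.

   Solve the subproblems recursively. Answer with a solution of either one, or answer *unsatisfiable* if both calls do.

### 3.2 Discussion of the Algorithm

We need two lemmas. The first says that both cases of step 4 perform the same operation.

**Lemma 1 (Branching)** *The subproblems formed in step 4 are the intersections of $Q$ with the two sides of an admissible slab that contains $v$.*

*Proof* In Case 1, let $\pi$ be the $i$th unit vector. In Case 2, we have $av=c$, because $A'v=b'$. Since $ax=c$ has a real solution but no integer solution, $a\ne0$ and, by Bézout's identity, $g$ does not divide $c$. Let $\pi=a/g$, so that $\pi v=c/g$.

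In both cases $\|\pi\|\le\alpha$ and $\pi v\notin\mathbb Z$. The required slab is $S(\pi,\lfloor\pi v\rfloor)$. ∎

The second lemma replaces the small-solution theorem. It assumes nothing about the rank of $A$ or the boundedness of $P$.

**Lemma 2 (Proximity)** *If $P$ contains an integer point, then every $v\in P$ is at distance less than $q^n$ from an integer point of $P$.*

*Proof* Let $z$ be an integer point of $P$ nearest to $v$. One exists because bounded sets contain finitely many integer points. Suppose that $d=\|v-z\|\ge q^n$, and put $u=(v-z)/d$.

Divide $[0,1)^n$ into $q^n$ half-open cubes of side $1/q$. Two of the $q^n+1$ vectors $0,u,2u,\dots,q^nu$ have their coordinatewise fractional parts in the same cube. Their difference is a vector $tu$, with $1\le t\le q^n$, at distance less than $1/q$ from $\mathbb Z^n$. Thus the point $y=z+tu$ satisfies $\|z'-y\|<1/q$ for some $z'\in\mathbb Z^n$.

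Since $t\le d$, the point $y$ lies on the segment from $z$ to $v$. Hence $y\in P$ and $\|v-y\|=d-t$. For each row of $A$,
$$A_iz'\le A_iy+q\|z'-y\|<b_i+1.$$
Both $A_iz'$ and $b_i$ are integers, so $A_iz'\le b_i$. Therefore $z'\in P$. But
$$\|v-z'\|<d-t+1/q\le d,$$
which contradicts the choice of $z$. ∎

### 3.3 Soundness and Completeness

**Theorem 1** *Let $A\ne0$ and $b$ be integral, and fix any $\alpha\ge q$.*

*(a) If $P$ is bounded, every run of the algorithm terminates. It returns an integer point of $P$ if one exists, and answers unsatisfiable otherwise.*

*(b) For arbitrary $P$, one call to `lp_solve` either shows that $P$ is empty or gives a point $v\in P$. In the latter case, adding the constraints*
$$\lceil v_i\rceil-q^n\le x_i\le\lfloor v_i\rfloor+q^n\qquad(1\le i\le n)\tag{1}$$
*gives a bounded system, with the same value of $q$, that has an integer solution if and only if $Ax\le b$ does.*

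*With this bounding step, the algorithm therefore decides every such system $Ax\le b$ over the integers.*

*Proof* (a) For a subproblem $Q$, let $\mu(Q)$ be the number of admissible slabs that meet $Q$. This number is finite, because there are finitely many integer vectors $\pi$ with $\|\pi\|\le\alpha$, and each $\pi x$ is bounded on $Q$. We show by strong induction on $\mu(Q)$ that the call on $Q$ terminates with a correct answer.

An answer given in step 1 is correct. Otherwise, the algorithm forms subproblems $Q_1,Q_2\subseteq Q$. The slab of Lemma 1 meets $Q$ at $v$ and meets neither subproblem, so $\mu(Q_1),\mu(Q_2)<\mu(Q)$. By induction, both recursive calls terminate with correct answers. Since $Q$ and $Q_1\cup Q_2$ contain the same integer points, the answer for $Q$ is correct.

(b) Adding constraints creates no solutions. If $P$ has an integer point, the one given by Lemma 2 satisfies (1). The new rows have entries $0$ and $\pm1$, so $q$ is unchanged. ∎

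This completes the proof of the main theorem. It places no restriction on the vertex returned, the proof of unsatisfiability selected, the fractional coordinate chosen, or the order of the two recursive calls. It also allows Case 1 to replace Case 2 at any time, so it covers the delayed branching of [1, Section 4.1]. Part (a) applies equally if other satisfiability-preserving bounds are used in place of (1).

## 4 Further Observations

### 4.1 Faces without Integer Points

Lemma 7 of [1] states that a face without integer points is excluded after finitely many steps if `lp_solve` keeps returning points on it. For bounded $P$, this follows from the same count.

**Corollary 1** *Let $P$ be bounded, and let $F$ be a face of $P$ without integer points. On any path down the search tree, at most $\mu(P)$ subproblems meet $F$.*

*Proof* A subproblem $Q$ that meets $F$ contains a point with a fractional coordinate. This point lies in an admissible slab, so $1\le\mu(Q)\le\mu(P)$. The value of $\mu$ strictly decreases along the path. ∎

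The algorithm branches whenever it receives a point of $F$. So if `lp_solve` returns such points for as long as any remain, $F$ is excluded from each path within $\mu(P)$ branchings.

We do not claim that a single cut removes $F$. The argument for that in [1] uses its Lemma 6, according to which proofs derived from the original constraints always satisfy $\|a\|\le\alpha g$. This estimate can fail.

*Example 1* Let $H$ be the $9\times9$ lower triangular matrix with $2$ on the diagonal and $-1$ everywhere below it. For
$$p=(1,1,2,3,4,6,9,14,21)^T\quad\text{we have}\quad Hp=(2,1,2,2,1,1,1,2,2)^T.$$
Take $A=[H\mid Hp]$ and $b=(0,\dots,0,1)^T$. Then $q=20$, so $\alpha=20$ is permitted. The Hermite normal form of $A$ is $H$, and
$$H^{-1}A=[I\mid p],\qquad H^{-1}b=(0,\dots,0,\tfrac12)^T.$$
The only proof produced for $Ax=b$ is $2x_9+42x_{10}=1$, and $42>\alpha g=40$.

Neither Theorem 1 nor the termination argument of [1] is affected, since such a proof is handled by Case 1.

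### 4.2 Size of the Search Tree

The induction bounds the depth of the search tree by $\mu(P)$. A second use of small cubes bounds the whole tree.

**Proposition 1** *After the bounds (1) are added, every run branches at most*
$$2\,(2\alpha+1)^n\,(2n\alpha q^n+1)^n$$
*times. For $\alpha=q$, this is $(2q)^{O(n^2)}$.*

*Proof* Cover the box (1) by at most $(2n\alpha q^n+1)^n$ disjoint half-open cubes of side $1/(n\alpha)$. If $x,y$ lie in one cube and $\|\pi\|\le\alpha$, then $|\pi x-\pi y|<1$. Hence no cube meets both sides of an admissible slab. Also, a cube meets at most two slabs for each such $\pi$, and so at most $2(2\alpha+1)^n$ admissible slabs in all.

Label each branching node by its slab and by the cube containing the point returned there by `lp_solve`. The slab and the cube meet at that point, so the stated bound holds for the number of possible labels.

It remains to check that distinct nodes have distinct labels. If one node is a descendant of the other, its subproblem misses the ancestor's slab, so their slabs differ. Otherwise, their points lie in opposite sides of the slab at their last common ancestor, so their cubes differ. ∎

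## 5 Related Work

The algorithm and its soundness and completeness are due to Dillig, Dillig and Aiken [1]. Our proof of Theorem 1(a) recasts their finiteness observation as a standard decreasing-measure argument. This removes the need for their estimates of the distance between planes and the width of the polyhedron. Slabs are the familiar split sets of integer programming [7].

The larger saving is in the reduction to bounded systems. Classical small-solution bounds include those of von zur Gathen and Sieveking [3] and Papadimitriou [4]. The verified branch-and-bound solver of Bottesch, Haslbeck, Reynaud and Thiemann [8] shows what the textbook route involves when written out in full. Their development includes the fundamental theorem of linear inequalities, Carathéodory's theorem, the Farkas–Minkowski–Weyl theorem and the decomposition theorem for polyhedra. Bromberger [9] gives a different reduction that also makes Cuts-from-Proofs terminate, using Farkas' lemma and a normal form transformation. Both works handle mixed integer systems, which we do not treat. For the pure integer problem of [1], Lemma 2 suffices.

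Lemma 2 is a proximity bound of the kind established by Cook, Gerards, Schrijver and Tardos [10], and we claim no novelty for the existence of such a bound. The closest argument is that of Celaya, Kuhlmann, Paat and Weismantel [6, Lemma 2]. They reduce to a polytope with a single integer point, thicken a segment, and compute the volume of the resulting body. Minkowski's theorem then gives a second integer point, which is feasible because $b$ is integral. We keep this last step. Choosing a nearest integer point replaces their reduction, and Dirichlet's pigeonhole argument [11, Chapter XI] replaces the volume computation and Minkowski's theorem. Their method gives finer bounds in terms of subdeterminants, which completeness does not require.

Related proximity results use Blichfeldt's lemma [12], Minkowski's theorem [13] and the Steinitz lemma [5]. Pigeonhole arguments also appear in [5] and in Pottier's bounds on minimal solutions of linear diophantine systems [14]. For other results on the size of branching trees and of their coefficients, see [15, 16].

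## Conclusion

The soundness and completeness of Cuts-from-Proofs follow from two counts. Counting small cubes shows that a satisfiable system has an integer solution near any real solution, which justifies bounding the variables. Counting admissible slabs then shows that every run on the bounded system ends with the correct answer.
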